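# A short proof that time-dependent paths with discounted waits have compact representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider paths with bounded waits in a network whose travel times are piecewise affine functions of the departure time, with values in $[1,C_{max}]$. Omer and Poss showed that such a path, however long, has a representation from which its feasibility and travel time can be computed in $\mathcal O(\lambda r_{max}^2m^3\log C_{max})$ arithmetic operations. Here $m$ is the number of arcs, each function has at most $r_{max}$ pieces before a final constant one, and $\lambda$ is the largest inverse of the absolute value of a nonzero slope. The factors $\lambda$ and $\log C_{max}$ are read as at least 1. We give a shorter proof, which replaces their recurrence and case analysis by one inequality and their two nested decompositions by a single one. It also lowers the bound to $\mathcal O(\lambda r_{max}m^2\log C_{max})$, and it needs neither continuity nor the FIFO property.

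**keywords:** Time-dependent networks; Shortest paths; Waiting; Compact representation; Euler trails.

## 1 Introduction

Consider a driver who pays only for the time spent on the road, and who may pause along the way until congestion eases. Each pause is limited, and so is their sum. The driver may then gain from going around a cycle many times, because each return to a node permits another pause. The best route can thus have exponentially many arcs in the size of the input, and even checking a proposed route requires a shorter way of writing it down.

### Literature review

Time-dependent shortest paths go back to Cooke and Halsey [2], and Orda and Rom [7] compared several waiting rules. The model above is due to Omer and Poss [5]. Later work gives a polynomial algorithm when the amount of waiting is limited only by a global bound [6], and classifies variants with penalties or limits on waiting [4].

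Our subject is the compact representation theorem of [5, Theorem 1], of which we know no proof other than the original. That proof first bounds the number of traversals of a non-constant piece. To do so, it derives a geometric sum by induction, and then treats slopes equal to $-1$, other negative slopes and positive slopes in turn. It next splits the path at the non-constant traversals, and splits each resulting subpath again according to the pieces in use.

We keep two ideas from [5]: non-constant pieces are used rarely because of a geometric progression, and the rest of the path can be stored as arc counts and total waits. Checking arc counts with Euler's theorem is also a known device. For instance, Haase et al. [3] use it to certify long runs of one-counter automata.

### Our contributions

We simplify the proof in three ways.

- **Counting.** Two traversals of one non-constant piece have travel times that differ by a factor of at least $1+1/\lambda$, whatever the sign of the slope. This observation replaces both lemmas of [5].
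- **Cutting.** We cut the path only once, at the non-constant traversals and at the breakpoints. These two counts add up, whereas in [5] they multiply.
- **Evaluating.** Every part of the path is evaluated by the same formula, and it needs only one number for its waits.

In the model of [5], the resulting bound is smaller than the original one by a factor $r_{max}m$. The only outside result we use is Euler's theorem.

### Organization of the article

Section 2 fixes the model. Section 3 describes the representation, states the theorem and proves it.

## 2 Problem definition and notations

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m\ge n$ arcs, loops allowed, with an origin $o$ and a destination $d$. A nonnegative integer $W$ bounds the total wait, and a nonnegative integer $W_v$ bounds each single wait at node $v$.

Each arc $e$ has a travel time function $C_e$ with breakpoints $0=\tau_e^0<\tau_e^1<\dots<\tau_e^{r_e}$, where $1\le r_e\le r_{max}$. This function is affine with slope $\rho_e^s$ on the *piece* $[\tau_e^{s-1},\tau_e^s)$, and it is constant on the final piece $[\tau_e^{r_e},\infty)$. We write $C_{max}=\sup_{e,t}C_e(t)$. As in [5], we make the following assumption.

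**Assumption 1.** *$C_e(t)\ge 1$ for every arc $e$ and every $t\ge0$.*

In [5] the functions are also continuous, with slopes at least $-1$ (the FIFO property). We do not require this. We set

$$\lambda=\max_{e,s:\ \rho_e^s\ne0}\frac1{|\rho_e^s|},\qquad q=1+\frac{\log C_{max}}{\log(1+1/\lambda)},$$

with $\lambda=1$ if all slopes are zero. Logarithms are in base 2.

A *candidate solution* $(p,w)$ consists of a path $p=(e_1,\dots,e_L)$ from $o$ to $d$, which may repeat nodes and arcs, and of waits $w_1,\dots,w_L\ge0$. *Step* $k$ consists in waiting $w_k$ at the tail of $e_k$ and then traversing $e_k$. It starts at time $a_k$ and departs at time $t_k$, where

$$a_1=0,\qquad t_k=a_k+w_k,\qquad a_{k+1}=t_k+C_{e_k}(t_k).$$

The steps thus occupy the disjoint intervals $[a_k,a_{k+1})$. The *cost* of $(p,w)$ is $T(p,w)=\sum_kC_{e_k}(t_k)$. The candidate is *feasible* if $\sum_kw_k\le W$ and $w_k\le W_{\mathrm{tail}(e_k)}$ for all $k$. The model of [5] also permits a wait after the last arc. We omit it, since it does not affect the cost and can be stored and tested as one extra number.

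Arithmetic operations and comparisons have unit cost. We use Euler's theorem in the following form, obtained by applying it to the multigraph with $x_e$ copies of each arc $e$.

**Euler's theorem** (see [1, Chapter 1]). *Let $x\in\mathbb Z_+^E$ be nonzero and let $u,v\in V$. Some path from $u$ to $v$ uses each arc $e$ exactly $x_e$ times if and only if the arcs with $x_e>0$ form a weakly connected graph containing $u$, and*

$$\sum_{e\text{ leaving }z}x_e-\sum_{e\text{ entering }z}x_e=\mathbf 1_{z=u}-\mathbf 1_{z=v}\qquad\text{for all }z\in V.$$

Both conditions can be tested on $x$ in $\mathcal O(m)$ operations. The verification in [5] mentions only the second one. The first is needed to exclude cycles detached from the path.

## 3 Compact representation

A *block* is a triple $(v,x,y)$, where $v\in V$, $x\in\mathbb Z_+^E$ is nonzero, and $y\ge0$. Cut a candidate solution into runs of consecutive steps. For each run, record its last node $v$, the number $x_e$ of times it uses each arc $e$, and its total wait $y$. We say that the resulting list of blocks *represents* the candidate. As in [5], the order of the arcs within a run is not stored.

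The following algorithm evaluates any list of blocks.

> **Algorithm 1.** Set $u=o$ and $a=T=Y=0$. For each block $(v,x,y)$ in turn:
>
> 1. Compute $c=\sum_e x_e\,C_e(a+y)$ and $b=a+y+c$.
> 2. Perform three tests.
>    - **(A)** Some path from $u$ to $v$ uses each arc $e$ exactly $x_e$ times.
>    - **(B)** $y\le\sum_e x_eW_{\mathrm{tail}(e)}$.
>    - **(C)** Either $\sum_ex_e=1$, or $[a,b)$ lies within a constant piece of $C_e$ for every $e$ with $x_e>0$.
> 3. Set $u\leftarrow v$, $a\leftarrow b$, $T\leftarrow T+c$ and $Y\leftarrow Y+y$.
>
> Output $T$. Accept if no test failed, $u=d$ and $Y\le W$.

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *Every candidate solution $(p,w)$ is represented by a list of $\mathcal O(q\,r_{max}m)$ blocks on which Algorithm 1 outputs $T(p,w)$, and which it accepts if and only if $(p,w)$ is feasible.*
2. *Every accepted list represents a feasible solution whose cost is the output. If the total wait of each block is an integer, this solution can be chosen with integer waits.*
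3. *Algorithm 1 processes $N$ blocks in $\mathcal O(m(N+r_{max}))$ operations.*

*In particular, the feasibility and cost of a candidate solution can be computed from the representation in part 1 in $\mathcal O(q\,r_{max}m^2)$ operations.*

Since $\log(1+z)\ge\min\{z,1\}$ for $z>0$, we have $q\le1+\max\{1,\lambda\}\log C_{max}$. The last bound is therefore

$$\mathcal O(\lambda\, r_{max}\,m^2\log C_{max}),$$

which implies the bound $\mathcal O(\lambda r_{max}^2m^3\log C_{max})$ of [5, Theorem 1]. In both expressions, $\lambda$ and $\log C_{max}$ are read as at least 1. The original statement already needs such a convention: if all arcs have travel time $1+M\min\{t,1\}$, then $\lambda\log C_{max}$ tends to 0 as $M$ grows.

The proof rests on two observations. The first says that non-constant pieces are rarely used.

**Lemma 1.** *A candidate solution departs at most $q$ times on any given non-constant piece of an arc.*

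*Proof.* Take two such departures, at times $t<t'$ and with travel times $c$ and $c'$. The first traversal ends before the second begins, so $t'-t\ge c$. If $\rho$ is the slope of the piece, then

$$|c'-c|=|\rho|\,(t'-t)\ge\frac{\min\{c,c'\}}{\lambda}.$$

Any two of these travel times thus differ by a factor of at least $1+1/\lambda$. They all lie in $[1,C_{max}]$, so there are at most $q$ of them. □

The second says that, under test (C), the order of the arcs and the placement of the waits do not affect the cost.

**Lemma 2.** *Suppose that $(v,x,y)$ passes test (C) at time $a$, with $c$ and $b$ as in Algorithm 1. Then every run that starts at time $a$, has arc counts $x$ and waits $y$ in total has travel time $c$ and ends at time $b$.*

*Proof.* For a single step, this is the definition of $c$. For a longer run, we show by induction that each traversal of an arc $e$ takes time $C_e(a+y)$. If this holds for all earlier steps, the current step departs between $a$ and $a+y+c-C_e(a+y)<b$. Both this departure time and $a+y$ then lie in $[a,b)$, where $C_e$ is constant. Summing over the steps gives $c$. □

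*Proof of Theorem 1.*

**Part 1.** Mark the following steps of $(p,w)$:

- (i) every step that departs on a non-constant piece of its arc;
- (ii) every step whose interval $[a_k,a_{k+1})$ contains a positive breakpoint of any arc of $G$;
- (iii) the first step with $w_k>W_{\mathrm{tail}(e_k)}$, if there is one.

There are at most $r_{max}m$ non-constant pieces, so Lemma 1 gives at most $q\,r_{max}m$ steps of type (i). The intervals of the steps are disjoint, so there are at most $r_{max}m$ steps of type (ii). Make one block of each marked step, and one of each maximal run of unmarked steps. This gives $\mathcal O(q\,r_{max}m)$ blocks.

Suppose that the algorithm reaches a block with $u$ and $a$ equal to the starting node and time of its run, as it does for the first block. Test (A) then holds. We claim that (C) holds and that $c$ is the travel time of the run. This gives the correct $u$ and $a$ for the next block, so the claim holds for all blocks by induction.

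For a marked step, the claim is immediate. An unmarked run occupies an interval $[a,b')$ that contains $a+y$. By (ii), this interval lies within one piece of each $C_e$. By (i), that piece is constant if the run uses $e$. Each traversal of $e$ therefore takes time $C_e(a+y)$. Hence $c$ is the travel time of the run, $b=b'$, and (C) holds.

The algorithm thus ends with $u=d$, $T=T(p,w)$ and $Y=\sum_kw_k$. If $(p,w)$ is feasible, then $Y\le W$, and (B) follows by summing the bounds on the waits of each run. If it is infeasible, then either $Y>W$ or the block of the step in (iii) fails (B).

**Part 2.** For each block of an accepted list, take a path given by (A). Give each of its steps in turn as much of the remaining wait as its bound allows. By (B), all of $y$ is used, and the waits are integers if $y$ is. Together these runs form a feasible solution, since they lead from $o$ to $d$ and $Y\le W$. By Lemma 2 and induction, each run starts at the time $a$ held by the algorithm and has travel time $c$. The cost of the solution is therefore $T$.

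**Part 3.** For each arc, keep a pointer to the piece containing $a+y$. This time increases from block to block, so the pointers move $\mathcal O(r_{max}m)$ times in total. Given these pieces, computing $c$ and testing (B) and (C) take $\mathcal O(m)$ operations per block. So does testing (A), by Euler's theorem. □

**Observation 1.** *If the instance and the list are rational, Algorithm 1 runs in time polynomial in their binary length.*

Indeed, let $D$ be a common denominator of the slopes, the intercepts and the values $y$. After $j$ blocks, $a$, $T$ and $Y$ are integer multiples of $D^{-(j+1)}$, and none exceeds the sum of $y+C_{max}\sum_ex_e$ over these blocks. All numbers computed thus have polynomially many bits.
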